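# The Price of Dimension in Classification with Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order classifier LASEC of Moroshko and Crammer tracks a moving linear target. Its mistake bound charges the target for the squared distances it travels between the learner's updates. The largest value this charge can take is the quadratic variation $W$ of the target's path. We ask how many mistakes one unit of it costs in $\mathbb R^d$. The analysis of LASEC gives order $d^2$ at best, and dimension-free methods give a total that is superlinear in $W$. We prove that the optimal mistake bound at unit margin is
$$\frac{1+o(1)}{\pi^2}\,W\ln^2\min\{d,W\}.$$
The upper bound needs no horizon and no separate bound on the norm of the target. It extends to noisy data and to selective sampling. We then determine the optimal bound in every dimension for every convex measure of variation, up to a universal factor in the margin, and attain it with one parameter-free algorithm.

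## 1 Introduction

An online linear classifier receives instances one at a time and predicts their labels. If a fixed vector $u$ separates the data with margin $\gamma$, the Perceptron errs at most $\|u\|^2/\gamma^2$ times in any dimension [16]. Second-order algorithms [3] can do better when the dimension is small. This paper determines how much a finite dimension helps when the separator moves.

Classical tracking bounds [2, 8] measure movement by the length of the target's path. Moroshko and Crammer [15] analyzed LASEC and its selective sampling variant with a different quantity, the sum $V_m$ of *squared* displacements between *consecutive updates*. Squared distances are not subadditive, so $V_m$ can far exceed the sum of squared displacements over all rounds. It also depends on when the learner happens to err. Its maximum over all update times is Wiener's quadratic variation $W$ [17], which depends on the path alone and equals $\|u\|^2$ for a fixed target.

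Read in this way, the LASEC bound is linear in $W$ and free of the horizon. On separable data with $\gamma=1$ and $\|u_t\|\le U$, tuning it gives a drift term of order $d^2U^2W$. We ask what the true coefficient is.

The closest later work concerns dynamic regret. Zhang et al. [18] and Jacobsen and Orabona [9] expand the comparator in Haar wavelets. The locally averaged squared path lengths of [9] are at most $W$, so a Perceptron that uses their features on its mistaken rounds makes $O(W\ln^2W)$ mistakes. Jacobsen et al. [10] use temporal kernels with spectral density close to $1/|\lambda|$, a shape that we also use. These first-order bounds do not improve when $d$ is small. The role of dimension has been studied for exp-concave losses [12], and drifting halfspaces have been studied with stochastic instances [7, 14]. We know of no earlier bound that is both linear in $W$ and subpolynomial in $d$.

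We show that the coefficient is $\pi^{-2}\ln^2d$ to first order, whereas a unit of $V_m$ costs $\Theta(d)$. One algorithm attains both rates (Table 1). We also show that the square is a critical exponent. Smaller powers have a polynomial price in $d$ and larger powers have none (Table 2). This follows from a formula that covers all convex measures of variation.

| | In terms of $V_m$ | In terms of $W$ |
|---|---|---|
| LASEC [15], drift term | $O(d^2U^2V_m)$ | $O(d^2U^2W)$ |
| Derived from [9, 18] | none | $O(W\ln^2W)$ |
| This work, upper and lower bounds | $\Theta(dV_m)$ | $(1+o(1))\pi^{-2}W\ln^2\min\{d,W\}$ |

*Table 1: Mistake bounds for separable data with unit margin.*

| $1\le p<2$ | $p=2$ | $p>2$ |
|---|---|---|
| $\min\{d^{1-p/2}S,\ S^{2/p}\}$ | $S\,(1+\ln\min\{d,S\})^2$ | $S$ |

*Table 2: Optimal mistake bounds for unit margin and $p$-variation $S\ge1$, up to factors depending only on $p$.*

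## 2 Problem setting

On round $t=1,\dots,T$ the learner sees $x_t\in\mathbb R^d$ with $\|x_t\|\le1$ and predicts $\hat y_t\in\{-1,+1\}$. The indicator of $\hat y_t\ne y_t$ is $M_t$. A supervised learner then sees $y_t$. A selective sampler sees $y_t$ only if it queries it, an event with indicator $Z_t$, and it is charged for all its mistakes. For randomized learners the examples are fixed in advance.

A comparator is any sequence $u_1,\dots,u_T\in\mathbb R^d$, and we set $u_0=0$. Its hinge loss at margin $\gamma>0$ is $L=\sum_t(\gamma-y_tu_t^\top x_t)_+$. If the learner updates on rounds $\mathcal M=\{t_1<\dots<t_m\}$, we put $t_0=0$ and
$$V_m=\sum_{k=1}^m\|u_{t_k}-u_{t_{k-1}}\|^2 .$$
This is the drift of [15] together with the initial squared norm.

A *gauge* is a convex increasing bijection $\phi$ of $[0,\infty)$. The $\phi$-variation of the comparator (see [6]) is
$$W_\phi=\max_{0=i_0<i_1<\dots<i_r\le T}\ \sum_{k=1}^r\phi\big(\|u_{i_k}-u_{i_{k-1}}\|\big).$$
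We write $W_p$ when $\phi(x)=x^p$, and $W=W_2$. Thus $V_m\le W$.

Let $\mathrm{opt}_p(d,S)$ be the smallest mistake bound that a deterministic supervised learner can guarantee on all sequences, of any length, that have a comparator with $\gamma=1$, $L=0$ and $W_p\le S$.

For a sequence $v$ indexed by $\mathbb Z$ we write $(\Delta_hv)_k=v_k-v_{k-h}$ and $\|v\|_2^2=\sum_k\|v_k\|^2$. The tent of half-width $n$ is $\Lambda_n(i)=(1-|i|/n)_+$. The letters $c,C$ denote positive universal constants.

## 3 Algorithms

LASEC penalizes a candidate trajectory $w$ by $\|\Delta_1w\|_2^2$, which corresponds to a random-walk prior. Quadratic variation controls all lags, because $\|\Delta_hw\|_2^2$ splits into $h$ sums along subsequences. This suggests the long-range penalty $\sum_hh^{-2}\|\Delta_hw\|_2^2$, in which the lags up to $n$ cost about $W\ln n$. We leave movement at longer lags to a slow random walk. The analysis will show that $n$ need only be slightly larger than $d$.

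Fix an integer $n\ge1$ and $0<\varepsilon\le1/10$. For $|\lambda|\le\pi$ let
$$\psi(\lambda)=\frac1n+\sum_{h\ge1}\frac{|1-e^{\mathrm ih\lambda}|^2}{h^2}=\frac1n+\pi|\lambda|-\frac{\lambda^2}2,\qquad \nu=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\lambda}{\psi(\lambda)}. \tag{1}$$
Let the $d$ coordinates of $(F_k)$ be independent centered stationary Gaussian processes with covariance
$$\kappa(h)=\frac1{2\pi\nu}\int_{-\pi}^{\pi}\frac{\cos h\lambda}{\psi(\lambda)}\,d\lambda ,$$
so that $\kappa(0)=1$. Let $(B_k)$ be an independent random walk with $B_0=0$ and $N(0,I_d)$ steps. Our prior $\Pi_{n,\varepsilon}$ is the law of
$$w_k=\varepsilon\big(F_k+B_k/\sqrt n\big),\qquad k=1,2,\dots$$
As in LASEC, the index $k$ counts updates.

The square loss penalizes large correct margins, which is the source of the factor $U^2$ in Table 1. We use instead the increasing likelihood
$$g(x)=1+\operatorname{sign}(x)\,(1-e^{-|x|}).$$
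Figure 1 gives the resulting long-range classifier, LORAC. Its query rule is due to Cesa-Bianchi et al. [4] and is also the rule used in [15].

> **Parameters:** a prior $\Pi$ on sequences $(w_1,w_2,\dots)$, and $0<a\le\infty$.
>
> **Initialize:** $k=1$.
>
> **For** $t=1,\dots,T$:
>
> - Receive $x_t$ and compute
> $$\hat p_t=\frac{\mathbb E_\Pi\big[(g(w_k^\top x_t)-1)\prod_{j<k}g(w_j^\top z_j)\big]}{\mathbb E_\Pi\big[\prod_{j<k}g(w_j^\top z_j)\big]}.$$
> - Predict $\hat y_t=\operatorname{sign}(\hat p_t)$, with ties resolved as $+1$.
> - Query $y_t$ with probability $a/(a+|\hat p_t|)$.
> - If $y_t$ was queried and $y_t\ne\hat y_t$, set $z_k=y_tx_t$ and increase $k$ by one.

*Figure 1: LORAC. The choice $a=\infty$ queries every label.*

Write $\Phi_k=\mathbb E_\Pi\prod_{j\le k}g(w_j^\top z_j)$. Since $g-1$ is odd, an update on round $t$ multiplies this potential by $1+y_t\hat p_t=1-|\hat p_t|$. For every prior, therefore,
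$$\ln\Phi_m\le-\sum_{t\in\mathcal M}|\hat p_t|\le0. \tag{2}$$

## 4 Analysis

We state the upper bounds first and the matching lower bounds after them. Put $A_n=(\ln n+6)/\pi$.

**Theorem 1.** *Run LORAC with prior $\Pi_{n,\varepsilon}$ and $a=\infty$, and let $m$ be its number of mistakes. If $n\ge d/\varepsilon^4$, or if $m\le\varepsilon n$, then for every comparator and every $\gamma>0$,*
$$(1-5\varepsilon)\,m\le\frac L\gamma+\frac1\gamma\sqrt{m\,\min\{A_n^2W,\ nV_m\}}.$$

**Remark 2.** Take $\varepsilon=1/10$ and $n=10^4d$. Then $m\le C(L/\gamma+\min\{W\ln^2(2d),\,dV_m\}/\gamma^2)$. This tuning depends only on $d$, whereas the tuning in [15] uses the amount of drift.

**Theorem 3.** *Run LORAC with prior $\Pi_{n,\varepsilon}$, where $n\ge d/\varepsilon^4$, and with $a=(\frac12-4\varepsilon)\varepsilon^2$. For every comparator and every $\gamma>0$,*
$$\mathbb E\sum_{t=1}^TM_t\le\frac1{1-8\varepsilon}\Big(\frac{2L}\gamma+\frac{A_n^2W}{\gamma^2}\Big).$$
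*The expected number of queries is $\sum_t\mathbb E[a/(a+|\hat p_t|)]$.*

For a general gauge the answer is a multiscale sum in the style of Dudley [5], truncated at the dimension:
$$\Gamma_\phi(d,m,S)=\sum_{j\ge0:\ 2^j\le\min\{d,m\}}2^{-j/2}\,\phi^{-1}\!\Big(\frac{2^jS}m\Big).$$

**Theorem 4.** *There is a prior, depending only on $d$, with the following property. If LORAC with this prior and $a=\infty$ makes $m\ge1$ mistakes, then for every gauge, every comparator and every $\gamma>0$,*
$$\gamma m\le C\big(L+m\,\Gamma_\phi(d,m,W_\phi)\big).$$

**Theorem 5.** *Let $x_1,\dots,x_m$ cycle through the standard basis of $\mathbb R^d$, and let the labels be arbitrary. In each of the following cases there is a comparator with $L=0$ and the stated properties.*

*(a) For any integer $2\le n\le d/6$: $\ \gamma=1$ and $W\le\pi^2(m+n)/\ln^2n$.*

*(b) For any integer $1\le n\le d/6$: $\ \gamma=1$ and $\sum_{t=1}^m\|u_t-u_{t-1}\|^2\le n+2m/n$.*

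*(c) For any gauge and any $S>0$: $\ \gamma=c\,\Gamma_\phi(d,m,S)$ and $W_\phi\le S$.*

**Remark 6.** On these instances every deterministic learner can be made to err on all $m$ rounds. Random labels force $m/2$ expected mistakes on every randomized learner. Part (b) with $n=\lfloor d/6\rfloor$ and $m\ge n^2$ gives $m\ge\lfloor d/6\rfloor V_m/3$, so the factor $d$ in Remark 2 is necessary. By Theorem 4 and part (c), the largest margin at which $m$ mistakes can be forced is $\Gamma_\phi(d,m,S)$, up to a factor independent of $\phi,d,m,S$.

The upper bounds share one lemma. Its proof follows the Gaussian change of measure of Kakade and Ng [11], with one addition. Shifting a random walk does not stop its variance from growing, so we also make it mean-reverting. This costs $d/(2\varepsilon n)$ in relative entropy per step, and it is the only place where the dimension enters.

For a finite centered Gaussian sequence $F$, let $\|f\|_F$ be the Cameron–Martin norm. Thus $F+f$ has relative entropy $\|f\|_F^2/2$ with respect to $F$.

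**Lemma 7.** *Let $0<\varepsilon\le1/10$, $1\le N\le m$ and $n\ge\min\{d/\varepsilon^4,N/\varepsilon\}$. Let the coordinates of $(F_0,\dots,F_N)$ be i.i.d. centered Gaussian processes with variances at most one, independent of $B$. Fix $\tau_1,\dots,\tau_m\in\{0,\dots,N\}$ and let $w_k=\varepsilon(F_{\tau_k}+B_{\tau_k}/\sqrt n)$. Given $z_1,\dots,z_m$ in the unit ball and sequences $f,s$ with $s_0=0$, put*
$$E=\|f\|_F^2+n\sum_{i=1}^N\|s_i-s_{i-1}\|^2,\qquad H=\sum_{k=1}^m\big(\gamma-(f_{\tau_k}+s_{\tau_k})^\top z_k\big)_+ .$$
*Then for all $1\le\theta\le1/\varepsilon$,*
$$\frac{\ln\Phi_m}{\theta\varepsilon^2}\ge\Big(1-4\varepsilon-\frac1{2\theta}\Big)m-\frac H\gamma-\frac{\theta E}{2\gamma^2}.$$

*Proof.* Let $r=1/(\varepsilon n)$ if $n\ge d/\varepsilon^4$, and let $r=0$ otherwise. In both cases $rd\le\varepsilon^3$. Define $\xi_0=0$ and $\xi_i=(1-r)\xi_{i-1}+G_i$, with fresh independent $G_i\sim N(0,I_d)$. Each coordinate of $\xi_i$ has variance at most $1/r$ in the first case and at most $N$ in the second. In both cases this is at most $\varepsilon n$.

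Let $P$ be the law of $(F,B)$, and let $Q$ be the law of
$$\Big(F+\frac{\theta\varepsilon}\gamma f,\ \ \xi+\frac{\theta\varepsilon\sqrt n}\gamma s\Big).$$
Under $Q$, the $i$th increment of the second component is conditionally Gaussian, with identity covariance and mean $-r\xi_{i-1}+(\theta\varepsilon\sqrt n/\gamma)(s_i-s_{i-1})$. We have $\mathbb E\xi_{i-1}=0$ and $r^2\,\mathbb E\|\xi_{i-1}\|^2\le rd\le\varepsilon^3$. The chain rule gives
$$\mathrm{KL}(Q\|P)\le\frac{\theta^2\varepsilon^2E}{2\gamma^2}+\frac{m\varepsilon^3}2 .$$

Put $\alpha=\theta\varepsilon^2\le\varepsilon$. Under $Q$,
$$w_k^\top z_k=\frac\alpha\gamma(f_{\tau_k}+s_{\tau_k})^\top z_k+\zeta_k ,$$
where $\zeta_k$ is a centered Gaussian of variance at most $\varepsilon^2(1+\varepsilon)$.

The function $\ln g(x)$ equals $x$ for $x\le0$. For $x>0$ its derivative is $1/(2e^x-1)$ and its second derivative is at least $-2$. So $\ln g$ is increasing and 1-Lipschitz, and $\ln g(x)\ge x-x_+^2$. Using $(\alpha+\zeta_k)_+\le\alpha+(\zeta_k)_+$, we get
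$$\sum_k\mathbb E_Q\ln g(w_k^\top z_k)\ge\sum_k\mathbb E\ln g(\alpha+\zeta_k)-\frac{\alpha H}\gamma\ge m\Big(\alpha-\alpha^2-2\alpha\varepsilon-\frac{\varepsilon^2(1+\varepsilon)}2\Big)-\frac{\alpha H}\gamma .$$
By Jensen's inequality, $\ln\Phi_m$ is at least the left side minus $\mathrm{KL}(Q\|P)$. After division by $\alpha$, the coefficient of $m$ is $1-\alpha-2\varepsilon-\frac{1+2\varepsilon}{2\theta}\ge1-4\varepsilon-\frac1{2\theta}$. ∎

The next lemma splits a path into a fast part and a slow part. It is proved in the supplementary material.

**Lemma 8.** *Let $F$ be the process of Section 3. Every sequence $v_0=0,v_1,\dots,v_m$ of quadratic variation at most $W$ can be written as $v=f+s$, with $s_0=0$ and*
$$\|f\|_F^2+n\sum_{k=1}^m\|s_k-s_{k-1}\|^2\le A_n^2W .$$

*Proof of Theorems 1 and 3.* Apply Lemma 7 with $N=m$ and $\tau_k=k$ to a splitting of $v_k=u_{t_k}$, so that $H\le L$. We may use either the splitting of Lemma 8 or $f=0$, $s=v$. With $R=\min\{A_n^2W,nV_m\}/\gamma^2$, inequality (2) gives
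$$\sum_{t\in\mathcal M}\Big(1-4\varepsilon-\frac1{2\theta}+\frac{|\hat p_t|}{\theta\varepsilon^2}\Big)\le\frac L\gamma+\frac{\theta R}2 . \tag{3}$$

Theorem 1 is trivial if $m\le R$. Otherwise take $\theta=\min\{\sqrt{m/R},1/\varepsilon\}$ and drop the terms $|\hat p_t|$. Since $\frac m{2\theta}+\frac{\theta R}2\le\sqrt{mR}+\frac{\varepsilon m}2$, the theorem follows.

For Theorem 3 take $\theta=1$. On every run, (3) implies
$$\sum_tM_tZ_t(a+|\hat p_t|)\le\varepsilon^2\Big(\frac L\gamma+\frac{A_n^2W}{2\gamma^2}\Big).$$
The variables $M_t$ and $\hat p_t$ are determined before $Z_t$ is drawn. Hence the left side has expectation $a\,\mathbb E\sum_tM_t$, and we divide by $a$. The query count follows from the definition of $Z_t$. ∎

*Proof of Theorem 4.* We use the classical time change that turns bounded variation into a modulus of continuity. The prior guesses this time change and the weight of each scale.

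*The prior.* Let $\varepsilon=1/16$, and let $\beta\in(0,1)$ be a small universal constant. Draw an integer $m\ge1$ with probability $1/(m(m+1))$. Set $N=\lceil\beta m\rceil$, $J=\lfloor\log_2\min\{d,N\}\rfloor$ and $n=2^{J+1}/\varepsilon^4$. Then draw uniformly:

- integers $0\le\tau_1\le\dots\le\tau_m\le N$, extended by $\tau_k=\tau_m$ for $k>m$;
- positive integers $q_0,\dots,q_J$ whose sum is at most $2J+2$.

Put $\sigma_j^2=q_j/(2J+2)$. With independent $G_{j,l}\sim N(0,I_d)$, let
$$F_i=\sum_{j<J}\sigma_j\sum_{l\text{ odd}}\Lambda_{2^j}(i-l2^j)\,G_{j,l},\qquad w_k=\varepsilon\big(F_{\tau_k}+B_{\tau_k}/\sqrt n\big).$$
Tents of the same level have disjoint supports, so the coordinates of $F$ have variance at most one. Thus Lemma 7 applies to each component $(m,\tau,q)$ of this mixture.

There are $\binom{m+N}N\le(2em/N)^N$ choices of $\tau$, and at most $4^{J+1}\le4m^2$ choices of $q$. For small enough $\beta$ there is therefore a universal $m_0$ such that each component with $m\ge m_0$ has weight at least $e^{-\varepsilon^2m/8}$. By (2), the potential $\Phi'_m$ of any such component satisfies
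$$\ln\Phi_m'\le\varepsilon^2m/8. \tag{4}$$

*Small cases.* Now let $m$ be the number of mistakes, $v_k=u_{t_k}$ and $\Gamma=\Gamma_\phi(d,m,W_\phi)$. We always have $\gamma m\le L+m\,\phi^{-1}(W_\phi)$, and concavity gives $\phi^{-1}(W_\phi)\le m\Gamma$. So we may assume $m\ge m_0$ and $W_\phi>0$.

*The time change.* Let $\omega(h)=\phi^{-1}(hW_\phi/N)$. Let $b_k\in[0,N]$ be $N/W_\phi$ times the $\phi$-variation of $v_0,\dots,v_k$. Variation is superadditive, so $\|v_l-v_k\|\le\omega(b_l-b_k)$ for $k\le l$.

Define $\tilde v$ on $[0,\infty)$ by linear interpolation of the points $(b_k,v_k)$, keeping it constant after $b_m$. By concavity, $\omega$ is a modulus of continuity on each linear piece. Any interval consists of at most two partial pieces and one stretch between nodes, so
$$\|\tilde v(x)-\tilde v(x')\|\le3\omega(|x-x'|).$$
Put $\mu_j=2^{-j/2}\omega(2^j)$ and $\mu=\sum_{j\le J}\mu_j$. Concavity gives $\mu\le\Gamma/\beta$. We select the component with $\tau_k=\lfloor b_k\rfloor$ and $q_j=\lceil(J+1)\mu_j/\mu\rceil$. It has $\sigma_j^2\ge\mu_j/(2\mu)$.

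*The splitting.* Let $s$ interpolate $\tilde v$ linearly between multiples of $2^J$, and let $f=\tilde v-s$ on $\{0,\dots,N\}$. Successive midpoint refinement writes $f$ as a combination of the tents in the definition of $F$. At level $j$ at most $N2^{-j}$ tents occur, each with a coefficient of norm at most $3\omega(2^j)$. Also $\|s_i-s_{i-1}\|\le3\cdot2^{-J}\omega(2^J)$. Hence
$$E\le9N\sum_{j<J}\frac{\mu_j^2}{\sigma_j^2}+\frac{18N\mu_J^2}{\varepsilon^4}\le\frac{36\,m\mu^2}{\varepsilon^4}.$$
Since $\|v_k-\tilde v(\tau_k)\|\le3\omega(1)\le3\mu$, we have $H\le L+3m\mu$. Lemma 7 with $\theta=1$, combined with (4), gives
$$\frac m8\le\frac L\gamma+m\Big(\frac{3\mu}\gamma+\frac{18\mu^2}{\varepsilon^4\gamma^2}\Big).$$
Either $\gamma m\le16L$, or the bracket is at least $1/16$. In the second case $\gamma\le C\mu\le C\Gamma/\beta$. ∎

We now combine the upper bounds with Theorem 5, which is proved in the next section.

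**Corollary 9.** *As $D=\min\{d,S\}\to\infty$,*
$$\mathrm{opt}_2(d,S)=\Big(1+O\Big(\frac{\ln\ln D}{\ln D}\Big)\Big)\frac{S\ln^2D}{\pi^2}.$$

*Proof.* For the lower bound use Theorem 5(a) with $n=\lfloor D/6\rfloor$ and $m=\lfloor\pi^{-2}S\ln^2n\rfloor-n$.

For the upper bound let $\varepsilon=1/\ln D$. If $d\le S$, take $n=\lceil d/\varepsilon^4\rceil$. If $d>S$, take $n=\lceil S\ln^4S\rceil$. In the second case the algorithm never reaches $\lfloor\varepsilon n\rfloor\ge S\ln^3S-1$ mistakes for large $S$, because Theorem 1 applied to that prefix would allow only $O(S\ln^2S)$. So in both cases Theorem 1 gives $m\le A_n^2S/(1-5\varepsilon)^2$, and $\ln n=\ln D+O(\ln\ln D)$. ∎

**Corollary 10.** *For all $d\ge1$ and $S\ge1$, the order of $\mathrm{opt}_p(d,S)$ is given by Table 2. The algorithm of Theorem 4 attains it for all $p$ and $S$ simultaneously.*

*Proof.* For $\phi(x)=x^p$ we have $\Gamma_\phi=(S/m)^{1/p}\sum_j2^{j(1/p-1/2)}$. The sum has order $\min\{d,m\}^{1/p-1/2}$ for $p<2$, order $1+\ln\min\{d,m\}$ for $p=2$, and order one for $p>2$. By Theorem 4, making $m$ mistakes requires $\Gamma_\phi\ge1/C$. By Theorem 5(c), $m$ mistakes can be forced when $\Gamma_\phi\ge1/c$, and one mistake can always be forced. Solving for $m$ gives the table. ∎

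**Remark 11.** Under $\Pi_{n,\varepsilon}$ the variables $w_j^\top z_j$ are jointly Gaussian, with covariance $\varepsilon^2(\kappa(j-l)+\min\{j,l\}/n)\,z_j^\top z_l$. The algorithm therefore uses only inner products. Since $g$ is log-concave, $\hat p_t$ is the mean of a bounded function under a log-concave law, and sampling [13] estimates it in randomized polynomial time. Errors of at most $\varepsilon^3$ give $\ln\Phi_m\le m\varepsilon^3$ in place of (2), which changes $5\varepsilon$ to $6\varepsilon$ in Theorem 1. We make no efficiency claim for the prior of Theorem 4.

## 5 Hard Sequences

We prove Theorem 5 with one construction. Let $n\le d/6$, and let $K:\mathbb Z\to\mathbb R$ vanish outside $(-n,n)$. For $1\le t\le m$ put
$$u_t=\sum_{i=1}^mK(t-i)\,y_ix_i .$$
Any $6n$ consecutive instances are orthonormal. For all labels, therefore,
$$y_tu_t^\top x_t=K(0),\qquad\|u_t\|\le\|K\|_2,\qquad\|u_{t+h}-u_t\|\le\|\Delta_hK\|_2\quad(h\le4n). \tag{5}$$
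For $h>4n$ we use $\|u_{t+h}-u_t\|\le2\|K\|_2$. It remains to choose $K$.

**Quadratic variation.** We take a profile whose increments form a smoothed discrete Hilbert transform. The Hilbert transform also underlies the constant $\pi^{-1}\ln n$ of triangular truncation [1]. Let
$$b_i=\frac2\pi\Big(\frac1{2i+1}-\frac1{2n}\Big),\qquad K(j)=\sum_{i=|j|}^{n-1}b_i .$$
Then $\pi K(0)=1+\sum_{i=1}^{n-1}\frac2{2i+1}\ge\ln n$. The Fourier transform of $\Delta_1K$ has modulus
$$\Big|\frac4\pi\sum_{i=0}^{n-1}\Big(1-\frac{2i+1}{2n}\Big)\frac{\sin((2i+1)\lambda/2)}{2i+1}\Big|.$$
The expression inside is a Fejér mean of the square wave $\operatorname{sign}(\sin x)$ at $x=\lambda/2$, so the modulus is at most one.

Now $\Delta_hK$ is the convolution of $\Delta_1K$ with the indicator of $h$ consecutive integers. Hence $\|\Delta_hK\|_2^2\le h$. At $h=2n$ the two translates of $K$ have disjoint supports, which gives $\|K\|_2^2\le n$. It follows that $\|u_t\|^2\le n$ and that $\|u_{t+h}-u_t\|^2\le h$ for every $h$. Thus $W\le n+m$, and dividing $u$ by $K(0)$ proves (a).

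**Drift between updates.** Take $K=\Lambda_n$. Then $K(0)=1$, $\|K\|_2^2\le n$ and $\|\Delta_1K\|_2^2=2/n$, which proves (b). By the triangle inequality these estimates also give
$$\|\Delta_h\Lambda_n\|_2\le2\sqrt n\,\min\{1,h/n\}. \tag{6}$$

**General gauges.** Put $\omega(h)=\phi^{-1}(hS/m)$ and $\mu_j=2^{-j/2}\omega(2^j)$. By concavity, $\omega(h)/h$ is nonincreasing and $\mu_{j+1}\le\sqrt2\,\mu_j$.

If $\min\{d,m\}<6$, then $\Gamma_\phi\le5\omega(1)$, and $u_t=\frac12\omega(1)y_tx_t$ proves (c). Otherwise let $n=2^J$ be the largest power of two with $6n\le\min\{d,m\}$. The sum $\Gamma_\phi$ has at most three terms beyond $J$, so $\Gamma_\phi\le C\sum_{j\le J}\mu_j$.

We thin out the scales by a standard envelope argument. Call $j\le J$ *good* if $\mu_i\le2^{|i-j|/4}\mu_j$ for all $i\le J$. For each $i\le J$, an index $j\le J$ that maximizes $2^{-|i-j|/4}\mu_j$ is good, by the triangle inequality. It also satisfies $\mu_i\le2^{-|i-j|/4}\mu_j$. Since $\sum_{l\in\mathbb Z}2^{-|l|/4}<12$, the profile
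$$K=\sum_{j\text{ good}}\mu_j\Lambda_{2^j}$$
has $K(0)\ge\frac1{12}\sum_{j\le J}\mu_j\ge c\,\Gamma_\phi$.

For good indices $i<j$ the definition gives
$$\omega(2^i)\le2^{-(j-i)/4}\,\omega(2^j),\qquad 2^{-j}\omega(2^j)\le2^{-(j-i)/4}\,2^{-i}\omega(2^i).$$
We apply (6) and sum two geometric series, one over $2^j\le h$ and one over $2^j>h$. This yields
$$\|\Delta_hK\|_2\le2\sum_{j\text{ good}}\omega(2^j)\min\{1,h2^{-j}\}\le28\,\omega(h).$$
Similarly $\|K\|_2\le\sum_{j\text{ good}}\omega(2^j)\le7\omega(n)$.

Divide $u$ by $56$. By convexity of $\phi$, we then have $\phi(\|u_t\|)\le S/2$, and $\phi(\|u_{t+h}-u_t\|)\le hS/(2m)$ for every $h$. Hence $W_\phi\le S$, and the margin is $K(0)/56$. This proves (c). ∎

## 6 Conclusions

In $\mathbb R^d$ at unit margin, a unit of squared drift between updates costs $\Theta(d)$ mistakes. A unit of quadratic variation costs only $(1+o(1))\pi^{-2}\ln^2d$. For every convex gauge, the optimal bound is governed by how far the target can move within $1,2,4,\dots,d$ mistakes, and longer time scales contribute only a constant factor.

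Our study is theoretical, and several questions remain. The cost of a LORAC prediction grows with the number of updates, so a closed-form update with the same guarantee would be valuable. We improve on the guarantee of LASEC but do not determine its actual worst case. Finally, Theorem 1 multiplies the hinge loss by $1/(1-5\varepsilon)$, and we have not found the exact excess over $L/\gamma$ in fixed dimension when noise dominates drift.

## References

[1] J. Angelos, C. Cowen, S. Narayan. Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra Appl.*, 1992.

[2] G. Cavallanti, N. Cesa-Bianchi, C. Gentile. Tracking the best hyperplane with a simple budget Perceptron. *Machine Learning*, 2007.

[3] N. Cesa-Bianchi, A. Conconi, C. Gentile. A second-order Perceptron algorithm. *SIAM J. Comput.*, 2005.

[4] N. Cesa-Bianchi, C. Gentile, L. Zaniboni. Worst-case analysis of selective sampling for linear classification. *JMLR*, 2006.

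[5] R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.

[6] R. Dudley, R. Norvaiša. *Concrete Functional Calculus*. Springer, 2011.

[7] S. Hanneke, V. Kanade, L. Yang. Learning with a drifting target concept. *ALT*, 2015.

[8] M. Herbster, M. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.

[9] A. Jacobsen, F. Orabona. An equivalence between static and dynamic regret minimization. *NeurIPS*, 2024.

[10] A. Jacobsen, A. Rudi, F. Orabona, N. Cesa-Bianchi. Dynamic regret reduces to kernelized static regret. *NeurIPS*, 2025.

[11] S. Kakade, A. Ng. Online bounds for Bayesian algorithms. *NIPS*, 2004.

[12] Y. Li et al. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.

[13] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

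[14] M. Ma, G. Cao, J. Diakonikolas, I. Diakonikolas. Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149, 2026.

[15] E. Moroshko, K. Crammer. Selective sampling with drift. *AISTATS*, 2014.

[16] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[17] N. Wiener. The quadratic variation of a function and its Fourier coefficients. *J. Math. and Phys.*, 1924.

[18] Z. Zhang, A. Cutkosky, I. Paschalidis. Unconstrained dynamic regret via sparse coding. *NeurIPS*, 2023.

## A Supplementary Material

### A.1 Proof of Lemma 8

Extend $v$ by $v_k=0$ for $k<0$ and $v_k=v_m$ for $k>m$. Each residue class modulo $h$ contributes at most $W$ to $\|\Delta_hv\|_2^2$, so $\|\Delta_hv\|_2^2\le hW$.

Put $\rho=n/(n+1)$ and define
$$s_k=(1-\rho)\sum_{h\ge0}\rho^hv_{k-h},\qquad f=v-s=(1-\rho)\sum_{h\ge0}\rho^h\Delta_hv .$$
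Then $s_0=0$, and Jensen's inequality gives $\|f\|_2^2\le(1-\rho)\sum_h\rho^hhW=nW$. The recursion $s_k=\rho s_{k-1}+(1-\rho)v_k$ implies $s_k-s_{k-1}=f_k/n$. Hence
$$n\|\Delta_1s\|_2^2\le W. \tag{7}$$

The same recursion gives $f_k=\rho(f_{k-1}+v_k-v_{k-1})$. So $\Delta_hf$ is obtained from the finitely supported sequence $\Delta_hv$ by the filter $\rho(1-e^{-\mathrm i\lambda})/(1-\rho e^{-\mathrm i\lambda})$. This filter has modulus at most one, because
$$|1-\rho e^{-\mathrm i\lambda}|^2=(1-\rho)^2+\rho\,|1-e^{-\mathrm i\lambda}|^2 .$$
Together with $\|f\|_2^2\le nW$, this gives $\|\Delta_hf\|_2^2\le\min\{h,4n\}\,W$. By (1) and Parseval's identity,
$$\frac1{2\pi}\int_{-\pi}^\pi\psi\,\|\hat f\|^2\,d\lambda=\frac{\|f\|_2^2}n+\sum_{h\ge1}\frac{\|\Delta_hf\|_2^2}{h^2}\le W+(1+\ln n)W+4W. \tag{8}$$

Let $\Sigma=(\kappa(j-l))_{0\le j,l\le m}$. In each coordinate, the squared Cameron–Martin norm of $f$ is the supremum of $\langle b,f\rangle^2/(b^\top\Sigma b)$ over nonzero $b$ supported on $\{0,\dots,m\}$. We have $b^\top\Sigma b=\frac1{2\pi\nu}\int|\hat b|^2/\psi$. Parseval's identity, the Cauchy–Schwarz inequality and (8) therefore give $\|f\|_F^2\le\nu(\ln n+6)W$.

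Finally, we split the integral defining $\nu$ at $\lambda_0=1/(\pi n)$:
$$\nu\le\frac1\pi\Big(n\lambda_0+\int_{\lambda_0}^\pi\frac{2\,d\lambda}{\lambda(2\pi-\lambda)}\Big)\le\frac{1+\ln(2\pi^2n)}{\pi^2}\le\frac{\ln n+4}{\pi^2}.$$
Adding (7) and using $2(\ln n+6)\ge\pi^2$, we obtain
$$\|f\|_F^2+n\|\Delta_1s\|_2^2\le\Big(\frac{(\ln n+4)(\ln n+6)}{\pi^2}+1\Big)W\le A_n^2W .\qquad∎$$
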